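# The Asymptotic Download–Leakage Tradeoff of Single-Server Individually-Private Information Retrieval with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-server Individually-Private Information Retrieval with side information (IPIR) when the query may leak information. A user who knows $M$ of the server's $K$ messages must recover $D$ others, in one round and without error, and the index sets are uniformly distributed. Heidarzadeh and Sprintson proved that linear, perfectly private protocols have rate at most $(D+M)/K$. We remove the assumptions of linearity and perfect privacy. For $\varepsilon$-differential privacy of an individual demand, and for every $f$-divergence measure of individual leakage, we determine the reciprocal of the capacity to within an additive constant ($3$ and $9$, respectively) for all $K,D,M$, and exactly under a divisibility condition. In particular, we find an explicit $\theta(D,M)>1$ such that the bound $(D+M)/K$ holds for all $K$ and all $\varepsilon$-private protocols if and only if $e^{\varepsilon}\le\theta(D,M)$. We also evaluate the asymptotic tradeoff for mutual information and total variation.

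## I. Introduction

In *single-server Individually-Private Information Retrieval with side information* (IPIR), a server holds $K$ messages. A user knows $M$ of them and needs $D$ others. The user tries to download as little as possible while hiding, for each message separately, whether that message is needed. We ask how the optimal download changes when this information may be partly revealed.

IPIR was introduced by Heidarzadeh, Kadhe, El Rouayheb, and Sprintson [1]. It is a multi-message version of Private Information Retrieval (PIR) with side information [2]. Its privacy requirement is weaker than *joint privacy* [3], [4], which protects the set of demands as a whole.

The capacity of IPIR was found for $(D,M)=(2,1)$ in [1] and for $(D,M)=(2,2)$ in [5]. Heidarzadeh and Sprintson [6] then proved that every scalar-linear protocol has rate at most $(D+M)/K$. Their Group-and-Code protocol attains this rate when $(D+M)/\gcd(D,M)$ divides $K$ and the field admits a suitable MDS code. They also conjectured that the capacity is always $D/\lceil DK/(D+M)\rceil$. All of these statements concern perfect privacy.

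Relaxed privacy has mainly been studied for a single demand. Differential privacy was considered for multiple servers in [7], [8], and Huangfu and Bai [9] gave multi-server schemes that also use side information. The closest work on leakage is that of Lin et al. [10]. They found the single-server capacity for one demand and no side information, under mutual information and maximal leakage. They also noted that differential privacy saves no download in that setting.

We treat general $D$ and $M$ and allow nonlinear protocols. For differential privacy and for every $f$-divergence, we give upper and lower bounds on the optimal download that differ by at most $9D$ messages, whatever the value of $K$. Under differential privacy there is a sharp threshold. The converse of [6] holds unchanged up to a positive privacy budget that does not depend on $K$. Above that budget, it fails for all large $K$.

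Our converse distributes the entropy of the answer among the messages by Fujishige's decomposition [11]. It then rounds these shares, with no loss in expectation, to the rates of groups with integer parameters. This integrality is what produces the threshold. Our protocol extends Group-and-Code to groups of several different rates, and it uses only sums of messages.

## II. Problem Setup

Bold symbols denote random variables, and $[i]:=\{1,\dots,i\}$. Fix integers $D\ge2$, $M\ge1$, and $K\ge T:=D+M$. We use the model of [6], without the restriction to linear answers:

1. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform on $\mathbb F_q^n$. Each has entropy $B:=n\log_2q$. We write $\mathbf X_U:=(\mathbf X_i)_{i\in U}$.
2. The pair $(\mathbf W,\mathbf S)$ of demand and side information index sets is uniform over the disjoint pairs of subsets of $[K]$ of sizes $D$ and $M$.
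3. The query $\mathbf Q$ is a discrete random variable generated from $(\mathbf W,\mathbf S)$ and private randomness. The triple $(\mathbf W,\mathbf S,\mathbf Q)$ is independent of the messages.
4. The answer $\mathbf A$ is an arbitrary function of the query and the messages.

The *recoverability condition* is $H(\mathbf X_{\mathbf W}\mid\mathbf A,\mathbf Q,\mathbf X_{\mathbf S},\mathbf W,\mathbf S)=0$. The *rate* of a protocol is $DB/H(\mathbf A)$.

For a query $Q$ of positive probability, let

$$\alpha_i(Q):=\mathbb P(i\in\mathbf W\mid\mathbf Q=Q),\qquad z_i(Q):=\frac KD\,\alpha_i(Q)=\frac{\mathbb P(\mathbf Q=Q\mid i\in\mathbf W)}{\mathbb P(\mathbf Q=Q)}.$$

The individual privacy condition of [1], [6] says that $z_i(Q)=1$ for all $i$ and $Q$. We relax it in two ways.

**Differential privacy.** Let $\kappa=e^\varepsilon\in[1,\infty)$. A protocol is *$\kappa$-private* if

$$\mathbb P(\mathbf Q=Q\mid i\in\mathbf W)\le\kappa\,\mathbb P(\mathbf Q=Q\mid i'\in\mathbf W)\quad\text{for all }i,i',Q.$$

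Equivalently, $\alpha_i(Q)\le\kappa\,\alpha_{i'}(Q)$. The case $\kappa=1$ is perfect individual privacy.

**Divergence leakage.** Let $f:[0,\infty)\to[0,\infty]$ be convex with $f(1)=0$. The *$f$-leakage* of a protocol is

$$\frac1K\sum_{i\in[K]}\mathbb E\,f(z_i(\mathbf Q)).$$

The $i$th expectation is the $f$-divergence of the law of $\mathbf Q$ given $i\in\mathbf W$ from the law of $\mathbf Q$. Two cases are of special interest:

- $f_{\rm MI}(z)=z\ln z-z+1$ gives the mutual information, in nats, between $\mathbf Q$ and a uniformly chosen element of $\mathbf W$.
- $f_{\rm TV}(z)=\max\{1-z,0\}$ gives the average total variation distance.

Let $C_\kappa$ be the supremum of the rates of $\kappa$-private protocols. For $\delta\in[0,\infty)$, let $C_{f,\delta}$ be the supremum of the rates of protocols with $f$-leakage at most $\delta$. Our goal is to determine these capacities. All results hold for every fixed $q$ and $n$.

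## III. Main Results

Theorem 1 is the converse, Theorem 2 is the achievability result, and Theorem 3 evaluates the bounds. They are proved in Sections IV, V, and VI, respectively. We first define the two functions that appear in them. Neither depends on $K$.

For differential privacy, let

$$\gamma(\kappa):=\min_{\substack{1\le j\le D\\0\le m\le M}}\ \frac1{\kappa j+D-j}\left(\frac{\kappa j^2}{j+m}+\frac{(D-j)^2}{D-j+M-m}\right),\tag{1}$$

where $j,m$ are integers and the last fraction is $0$ when $j=D$.

For divergence leakage, we need some terminology. A *block* is a pair of integers $(d,t)$ with $1\le d\le t$. It represents $d$ demands grouped with $t-d$ side information messages. A *pattern* is a list of blocks $(d_k,t_k)$ with $\sum_kd_k=D$ and $\sum_kt_k\le T$. A *design* consists of

- patterns $((d_{s,k},t_{s,k}))_k$, indexed by $s\in[\nu]$;
- probabilities $p_s>0$ with $\sum_sp_s=1$;
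- fractions $x_{s,k}>0$ with $x_0:=1-\sum_{s,k}x_{s,k}\ge0$.

Informally, pattern $s$ is used with probability $p_s$, and the demands in its $k$th block are hidden among a fraction $x_{s,k}$ of the messages. Put $\zeta_{s,k}:=p_sd_{s,k}/(Dx_{s,k})$. The *cost* and the *leakage* of the design are

$$c:=\sum_{s,k}x_{s,k}\frac{d_{s,k}}{t_{s,k}},\qquad\Lambda_f:=x_0f(0)+\sum_{s,k}x_{s,k}f(\zeta_{s,k}),$$

with the convention $0\cdot\infty=0$. Define

$$\Gamma_f(\delta):=\inf\{c:\ \text{designs with }\Lambda_f\le\delta\}.\tag{2}$$

There are finitely many patterns, and repeated patterns can be merged by convexity. Hence (2) is a finite-dimensional convex program.

The expression minimized in (1) is also the cost of a design, which we denote by $\Delta_\kappa(j,m)$. It has the single pattern $((j,j+m),(D-j,D-j+M-m))$ and the fractions $(\kappa j,\,D-j)/(\kappa j+D-j)$. The second block is omitted if $j=D$.

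**Theorem 1.** *For all $K,D,M$, and with nonlinear protocols allowed,*

$$\text{(a)}\quad\frac1{C_\kappa}\ge\frac KD\,\gamma(\kappa),\qquad\qquad\text{(b)}\quad\frac1{C_{f,\delta}}\ge\frac KD\,\Gamma_f(\delta).$$

The proof assigns to each message a share of the entropy of the answer. It shows that, on every demand set compatible with the query, these shares are at least the expected block rates $d/t$ of a random pattern. This step uses only recoverability, so it applies to every privacy measure at once.

We say that a design *fits* $K$ if, for all $s,k$, the number $N_{s,k}=Kx_{s,k}$ is an integer with $N_{s,k}\ge t_{s,k}$ and $t_{s,k}\mid N_{s,k}d_{s,k}$.

**Theorem 2.** *For all $K,D,M$,*

$$\text{(a)}\quad\frac1{C_\kappa}\le\frac KD\,\gamma(\kappa)+3,\qquad\qquad\text{(b)}\quad\frac1{C_{f,\delta}}\le\frac KD\,\Gamma_f(\delta)+9.$$

*Equality holds in Theorem 1(a) if $\Delta_\kappa(j,m)$ fits $K$ for some minimizer $(j,m)$ of (1). Equality holds in Theorem 1(b) if some design attaining (2) fits $K$. Scalar-linear protocols with coefficients in $\{0,1\}$ suffice for all of these statements.*

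The protocol divides the messages at random into pools, one for each block of a design. Within each pool, it forms groups and requests sums at the rate of that block.

To state the threshold, put

$$u_{j,m}:=\frac j{j+m},\qquad v_{j,m}:=\frac{D-j}{D-j+M-m}\qquad(1\le j<D,\ 0\le m\le M),$$

$$\theta=\theta(D,M):=\min\left\{\frac{v_{j,m}}{u_{j,m}}:\ v_{j,m}>u_{j,m}\right\}.$$

The pair $(j,m)=(1,M)$ qualifies, so $1<\theta<\infty$.

**Theorem 3.**

*(a) If $\kappa\le\theta$, then $\gamma(\kappa)=D/(D+M)$. If $\kappa>\theta$, then $\gamma(\kappa)<D/(D+M)$. Moreover, $\gamma(\kappa)\to1/(M+1)$ as $\kappa\to\infty$.*

*(b) For mutual information, $\Gamma_{f_{\rm MI}}(\delta)=De^{-\delta}/(D+M)$.*

*(c) For total variation and $0\le\delta\le1$, we have $\Gamma_{f_{\rm TV}}(\delta)=\psi(D(1-\delta))/D$. Here $\psi$ is the piecewise linear interpolation of the values $\psi(j)=j^2/(j+M)$ at $j=0,1,\dots,D$.*

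**Remark 1.** Theorems 1(a) and 3(a) give $C_\kappa\le(D+M)/K$ for all $\kappa\le\theta$. Theorem 1 of [6] is the case of linear protocols with $\kappa=1$. The range of $\kappa$ cannot be enlarged: for $\kappa>\theta$, Theorem 2(a) gives $C_\kappa>(D+M)/K$ for all large $K$. For example, $\theta(D,1)=D/(D-1)$. Also, $\theta(2,M)$ equals $(M+3)/(M+1)$ for odd $M$ and $(M+4)/M$ for even $M$.

**Remark 2.** For $\kappa\le\theta$, the design $\Delta_\kappa(D,M)$ is optimal, and it fits $K$ whenever $(D+M)/\gcd(D,M)$ divides $K$. In that case $C_\kappa=(D+M)/K$ over every field, so the MDS requirement of [6] is unnecessary.

For an exact value above the threshold, take $(K,D,M)=(5,2,1)$ and $\kappa=4$. After a random relabeling, the user downloads $X_1+X_2$, $X_3+X_4$, and $X_5$. One demand is placed at position 5, and the other is paired with the side information. The rate is $2/3$, which exceeds $(D+M)/K=3/5$. It is optimal because $\gamma(4)=3/5$.

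**Remark 3.** Under mutual information, the capacity is exactly $(D+M)e^\delta/K$ whenever $Ke^{-\delta}$ is an integer multiple of $(D+M)/\gcd(D,M)$ and is at least $D+M$. Here it is optimal to hide the demands in a random subset of the messages, as in [10].

Total variation calls for a different strategy. It is asymptotically optimal to expose some demands and to spend all side information on the others. For $0<\delta<1$, the resulting cost is strictly below the time-sharing value $(1-\delta)D/(D+M)$.

**Remark 4.** For fixed $D$, $M$, and privacy parameters, the optimal download is $K\gamma(\kappa)+O(1)$ or $K\Gamma_f(\delta)+O(1)$ messages. We do not determine the bounded term when no optimal design fits $K$. In particular, the rounding in the conjecture of [6] lies within our additive gap and is not addressed here.

## IV. Proof of Theorem 1

Fix a protocol. For each query $Q$ of positive probability, let $\ell(Q):=H(\mathbf A\mid\mathbf Q=Q)/B$. Since $H(\mathbf A)\ge B\,\mathbb E\,\ell(\mathbf Q)$, it suffices to bound $\mathbb E\,\ell(\mathbf Q)$ from below by $K\gamma(\kappa)$ in case (a) and by $K\Gamma_f(\delta)$ in case (b).

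Call $(W,S)$ *feasible* for $Q$ if it has positive probability given $\mathbf Q=Q$. Given the query, the messages and the answer are independent of $(\mathbf W,\mathbf S)$. Recoverability therefore implies

$$H(\mathbf X_W\mid\mathbf X_S,\mathbf A,\mathbf Q=Q)=0\quad\text{for every feasible }(W,S).\tag{3}$$

We first distribute $\ell(Q)$ among the messages. The chain in the next proof is the standard construction of the lexicographically optimal base [11], also known as the egalitarian solution of a convex game [12].

**Lemma 1.** *For each $Q$, there are $\rho_1,\dots,\rho_K\ge0$ with sum $\ell(Q)$ such that, for every feasible $(W,S)$ and every real $\tau$,*

$$\sum_{i\in W\cup S:\ \rho_i\le\tau}\rho_i\ \ge\ |\{i\in W:\rho_i\le\tau\}|.\tag{4}$$

*Proof.* Condition all entropies on $\mathbf Q=Q$, and define

$$g(U):=I(\mathbf X_U;\mathbf A)/B=|U|-H(\mathbf X_U\mid\mathbf A)/B.$$

The function $g$ is nondecreasing, with $g(\emptyset)=0$ and $g([K])=\ell(Q)$. It is supermodular because entropy is submodular.

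Set $F_0=\emptyset$. While $F_{l-1}\ne[K]$, let $F_l$ be a largest set among the maximizers of

$$\frac{g(F)-g(F_{l-1})}{|F\setminus F_{l-1}|}\quad\text{over }F\supsetneq F_{l-1}.$$

Let $\mu_l\ge0$ be the maximum value. Put $E_l:=F_l\setminus F_{l-1}$, and set $\rho_i:=\mu_l$ for $i\in E_l$. By telescoping, $\sum_i\rho_i=\ell(Q)$.

We have $\mu_{l+1}<\mu_l$, since otherwise $F_{l+1}$ would have been a larger maximizer at step $l$. Hence $\{i:\rho_i>\tau\}=F_h$ for some $h\ge0$. With $U:=W\cup S$,

$$\begin{aligned}
g(F_h\cup U)-g(F_h)&=\sum_{l>h}\big[g(F_h\cup(U\cap F_l))-g(F_h\cup(U\cap F_{l-1}))\big]\\
&\overset{(a)}\le\sum_{l>h}\big[g(F_{l-1}\cup(U\cap E_l))-g(F_{l-1})\big]\\
&\overset{(b)}\le\sum_{l>h}\mu_l\,|U\cap E_l|=\sum_{i\in U\setminus F_h}\rho_i,
\end{aligned}$$

where (a) is supermodularity and (b) is the definition of $\mu_l$.

On the other hand, (3) gives $H(\mathbf X_U\mid\mathbf X_{F_h},\mathbf A)=H(\mathbf X_S\mid\mathbf X_{F_h},\mathbf A)\le|S\setminus F_h|B$. Therefore

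$$g(F_h\cup U)-g(F_h)\ge|U\setminus F_h|-|S\setminus F_h|=|W\setminus F_h|.$$

The two displays prove (4). ∎

For a nonlinear protocol, the shares $\rho_i$ need not be rational. The next lemma rounds them.

**Lemma 2.** *Let $d_k,t_k$, $k\in[P]$, be positive integers, and let $a_1\le\dots\le a_P$ be real numbers with*

$$\sum_{h\le k}t_ha_h\ge\sum_{h\le k}d_h\quad\text{for all }k\in[P].\tag{5}$$

*Then there is a random partition of $[P]$ into intervals such that, if $\mathbf J_k$ denotes the interval containing $k$,*

$$\mathbb E\left[\frac{\sum_{h\in\mathbf J_k}d_h}{\sum_{h\in\mathbf J_k}t_h}\right]\le a_k\quad\text{for all }k\in[P].$$

*Proof.* We use induction on $P$. Let $b_k:=d_k/t_k$. The vector $b$ satisfies every inequality in (5) with equality.

Suppose first that the sequence $(a_k-b_k)_k$ is nondecreasing, as it is when $P=1$. Since (5) gives $a_1\ge b_1$, we have $a_k\ge b_k$ for all $k$. The partition into singletons then works.

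Otherwise, consider the vectors $a(\lambda):=b+\lambda(a-b)$ for $\lambda\ge1$. All of them satisfy (5). The sequence $a(\lambda)$ is nondecreasing for $\lambda=1$, but not for large $\lambda$. Let $\lambda^*\ge1$ be the largest value for which it is nondecreasing. By maximality, two adjacent coordinates of $a(\lambda^*)$ are equal.

Merge these two indices, adding their $d$'s and adding their $t$'s. This gives an instance of size $P-1$ that satisfies the hypotheses. By induction, there is a random partition of $[P]$ into intervals whose expected ratios are at most $a(\lambda^*)$.

Use that partition with probability $1/\lambda^*$, and use singletons otherwise. The expected ratios are at most $a(\lambda^*)/\lambda^*+(1-1/\lambda^*)b=a$. ∎

A *split* of a demand set $W$ is a pattern $((d_k,t_k))_k$ together with a partition of $W$ into parts $W_k$ of sizes $d_k$. It assigns the rate $r_i:=d_k/t_k$ to each $i\in W_k$.

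**Lemma 3.** *For every $Q$ and every feasible $(W,S)$, there is a random split of $W$ with $\mathbb E\,\mathbf r_i\le\rho_i$ for all $i\in W$.*

*Proof.* Let $a_1<\dots<a_P$ be the distinct values of $\rho$ on $W$, and put $a_0:=-1$. Define

$$d_k:=|\{i\in W:\rho_i=a_k\}|,\qquad t_k:=|\{i\in W\cup S:a_{k-1}<\rho_i\le a_k\}|.$$

These pairs form a pattern. By (4),

$$\sum_{h\le k}t_ha_h\ge\sum_{i\in W\cup S:\ \rho_i\le a_k}\rho_i\ge\sum_{h\le k}d_h.$$

Apply Lemma 2. Within each interval of the resulting partition, add up the blocks and unite the corresponding level sets of $\rho$ on $W$. Adding up blocks of a pattern gives a pattern, so this is the required split. ∎

From now on, extend the probability space by drawing such a split given $(\mathbf Q,\mathbf W,\mathbf S)$.

**Proof of part (a).** Fix $Q$, and write $\gamma=\gamma(\kappa)$ and $\alpha^*=\max_i\alpha_i(Q)$. By $\kappa$-privacy, every $\alpha_i(Q)$ is positive, and $y_i:=\alpha^*/\alpha_i(Q)$ lies in $[1,\kappa]$. By Lemmas 1 and 3,

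$$\alpha^*\big(\ell(Q)-K\gamma\big)=\mathbb E\Big[\sum_{i\in\mathbf W}y_i(\rho_i-\gamma)\,\Big|\,\mathbf Q=Q\Big]\ge\mathbb E\Big[\sum_{i\in\mathbf W}y_i(\mathbf r_i-\gamma)\,\Big|\,\mathbf Q=Q\Big].$$

We claim that the last sum is nonnegative for every split. This is clear if no block has rate below $\gamma$.

Otherwise, let $j$ and $j+m$ be the totals of $d_k$ and $t_k$ over the blocks of rate below $\gamma$. Then $1\le j\le D$ and $0\le m\le M$. The totals over the other blocks are $D-j$ and at most $D-j+M-m$. The Cauchy–Schwarz inequality gives, for any nonempty set of blocks,

$$\sum_k\frac{d_k^2}{t_k}\ge\frac{(\sum_kd_k)^2}{\sum_kt_k}.\tag{6}$$

We use $y_i\le\kappa$ on the negative terms and $y_i\ge1$ on the others, and then apply (6). This gives

$$\sum_{i\in W}y_i(r_i-\gamma)\ge\kappa\left(\frac{j^2}{j+m}-j\gamma\right)+\frac{(D-j)^2}{D-j+M-m}-(D-j)\gamma\ge0,$$

where the last step is (1). Thus $\ell(Q)\ge K\gamma$ for every $Q$. ∎

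**Proof of part (b).** We extract a design from the protocol. Index by $s\in[\nu]$ the patterns that occur with positive probability, and let $p_s$ be their probabilities. Let $\alpha_{i,s,k}(Q)$ be the probability, given $\mathbf Q=Q$, that the pattern is $s$ and that $i$ lies in the $k$th part of the split. Then

$$\sum_{s,k}\alpha_{i,s,k}(Q)=\alpha_i(Q),\qquad\sum_{i\in[K]}\mathbb E\,\alpha_{i,s,k}(\mathbf Q)=p_sd_{s,k}.\tag{7}$$

Consider an auxiliary experiment. Draw $\mathbf Q$ and an independent uniform index $\mathbf i\in[K]$, and put $\mathbf Z:=z_{\mathbf i}(\mathbf Q)$. If $\mathbf Z=0$, assign the label $\mathbf L=0$. Otherwise, assign the label $\mathbf L=(s,k)$ with probability $\alpha_{\mathbf i,s,k}(\mathbf Q)/\alpha_{\mathbf i}(\mathbf Q)$.

Let $x_0$ and $x_{s,k}$ be the probabilities of the labels. By (7),

$$\mathbb E\big[\mathbf Z\,\mathbb 1\{\mathbf L=(s,k)\}\big]=p_sd_{s,k}/D>0.$$

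Hence $x_{s,k}>0$, so these data form a design, and $\mathbb E[\mathbf Z\mid\mathbf L=(s,k)]=\zeta_{s,k}$. By Jensen's inequality, the leakage of this design satisfies

$$\Lambda_f=\mathbb E\,f(\mathbb E[\mathbf Z\mid\mathbf L])\le\mathbb E\,f(\mathbf Z)\le\delta.$$

By Lemmas 3 and 1, its cost satisfies

$$c=\frac1K\sum_Q\mathbb P(\mathbf Q=Q)\sum_{i:\,\alpha_i(Q)>0}\mathbb E[\mathbf r_i\mid\mathbf Q=Q,\ i\in\mathbf W]\le\frac{\mathbb E\,\ell(\mathbf Q)}K.$$

Therefore $\mathbb E\,\ell(\mathbf Q)\ge K\Gamma_f(\delta)$. ∎

## V. Proof of Theorem 2

We describe a protocol, called *Pooled Group-and-Code*, that realizes a given design. We first construct the code used within one pool.

Call $(i-1,i]$ the *cell* of position $i$. We use the following form of systematic sampling [13]. Given consecutive intervals of the form $(a,b]$, each of length at least $1$, draw a single $\omega$ uniformly from $(0,1]$ and select the point $a+\omega(b-a)$ in every interval. Each point is uniform in its interval. The distance between consecutive points is a convex combination of two interval lengths, so it is at least $1$. Hence the points lie in distinct cells.

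**Lemma 4.** *Let $(d,t)$ be a block and let $N\ge1$. There are at most $Nd/t+d$ sums of subsets of $N$ given messages, and a random pair $(\mathbf J,\mathbf J')$ of disjoint subsets of $[N]$, such that:*

1. *$|\mathbf J|\ge\min\{d,N\}$ and $|\mathbf J'|\le t-d$;*
2. *over every field, the sums and the messages indexed by $\mathbf J'$ determine the messages indexed by $\mathbf J$;*
3. *a uniformly chosen element of $\mathbf J$ is uniform on $[N]$.*

*If $N\ge t$ and $t\mid Nd$, then $Nd/t$ sums suffice.*

*Proof.* First let $N=t$. The binary matrices of [14] could be used for this case, but we give a direct construction. Cut $(0,t]$ into $d$ equal intervals. Let $G_{j,i}=1$ if the $j$th interval meets the $i$th cell, and let $G_{j,i}=0$ otherwise. The rows of $G$ specify $d$ sums.

Systematic sampling selects cells $i_1<\dots<i_d$. Let $\mathbf J$ be this set and $\mathbf J'$ its complement. Every position lies in $\mathbf J$ with probability $d/t$.

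By construction, $G_{j,i_j}=1$ for all $j$. Since both the intervals and the cells are ordered, $G_{j,i}G_{j',i'}=0$ whenever $j<j'$ and $i>i'$. Thus only the identity permutation contributes to the determinant of the columns $i_1,\dots,i_d$. This determinant is $1$, which proves property 2. We call this code a *$(d,t)$-group*.

Next, suppose that $N\ge t$ and $t\mid Nd$, and put $R=\gcd(d,t)$. As in [6], divide $[N]$ into $(d/R,t/R)$-groups and choose $R$ of them uniformly. Take the unions of their sets $\mathbf J$ and $\mathbf J'$. This uses $Nd/t$ sums and has all three properties.

In the remaining cases, if $N\le d$, request every message and take $\mathbf J=[N]$ and $\mathbf J'=\emptyset$. If $N>d$, write $N=at+b$ with $0\le b<t$.

- If $b\ge d$, use $a$ groups of type $(d,t)$ and one of type $(d,b)$.
- If $b<d$, then $a\ge1$. Use $a-1$ groups of type $(d,t)$ and one of type $(d+b,t+b)$.

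There are $ad+\min\{b,d\}\le Nd/t+d$ sums. Choose one group with probability proportional to its size, and use its pair $(\mathbf J,\mathbf J')$. All three properties follow from the case $N=t$. ∎

Now fix a design with $\nu$ patterns, and assume for the moment that

$$Kx_{s,k}\ge d_{s,k}\quad\text{for all }s,k.\tag{8}$$

Partition $(0,K]$ into consecutive intervals $I_{s,k}$ of lengths $Kx_{s,k}$, in lexicographic order, followed by an interval $I_0$ of length $Kx_0$. The *pool* $(s,k)$ consists of the positions whose cells lie in $I_{s,k}$. A position is a *border* if its cell is not contained in any one interval of the partition. Every border cell has the right endpoint of some $I_{s,k}$ in its interior, so there are at most $\nu D$ borders. Each nonempty pool $(s,k)$ carries the code of Lemma 4 for the block $(d_{s,k},t_{s,k})$. This layout is public.

**Step 1.** The user draws position sets $(\mathbf W^*,\mathbf S^*)$, independently of $(\mathbf W,\mathbf S)$, as follows.

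1. Choose $s$ with probability $p_s$. Cut each $I_{s,k}$ into $d_{s,k}$ equal intervals. This gives $D$ consecutive intervals, each of length at least $1$ by (8). Systematic sampling marks $D$ distinct positions, each a border or a member of a pool of pattern $s$.
2. In each pool that contains $d'\ge1$ marks, independently draw $(\mathbf J,\mathbf J')$ and move these marks to a uniform $d'$-subset of $\mathbf J$. This is possible because $d'$ is at most $d_{s,k}$ and at most the size of the pool.
3. Let $\mathbf W^*$ be the final set of marks. The union of the sets $\mathbf J'$ is disjoint from $\mathbf W^*$ and has size at most $\sum_k(t_{s,k}-d_{s,k})\le M$. Extend it to an $M$-set $\mathbf S^*$ disjoint from $\mathbf W^*$.

The user then chooses a permutation $\boldsymbol\sigma$ of $[K]$ uniformly among those that map $\mathbf W^*$ to $\mathbf W$ and $\mathbf S^*$ to $\mathbf S$. The query is $\mathbf Q=\boldsymbol\sigma$.

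**Step 2.** The server places $X_{\sigma(i)}$ at position $i$. It returns the sums of every pool and the message at every border.

**Step 3.** The user reads the demands at the borders directly, and decodes the other demands pool by pool.

Recoverability follows from property 2 of Lemma 4. The answer always consists of the same number $L$ of sums, so $H(\mathbf A)\le LB$, where

$$L\le\sum_{s,k}\left(Kx_{s,k}\frac{d_{s,k}}{t_{s,k}}+d_{s,k}\right)+\nu D=Kc+2\nu D.\tag{9}$$

If the design fits $K$, then (8) holds, there are no borders, and $L=Kc$.

**Privacy.** Let $\zeta(\cdot)$ be the step function equal to $\zeta_{s,k}$ on $I_{s,k}$ and to $0$ on $I_0$. Averaged over the choice of $s$, the sampled points have density $p_sd_{s,k}/(Kx_{s,k})=(D/K)\zeta_{s,k}$ on $I_{s,k}$. No cell receives two points. Hence position $i$ is initially marked with probability $(D/K)\int_{i-1}^i\zeta$.

This probability is constant on each pool. Moving the marks preserves their number in each pool, and by property 3 it makes all positions of that pool equally likely to be marked. The marking probabilities are therefore unchanged.

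Since $(\mathbf W,\mathbf S)$ is uniform,

$$\mathbb P(\boldsymbol\sigma=\sigma\mid\mathbf W^*,\mathbf S^*)=\frac{D!\,M!\,(K-T)!}{K!}\cdot\frac1{D!\,M!\,(K-T)!}=\frac1{K!}.$$

Thus $\boldsymbol\sigma$ is independent of $\mathbf W^*$. For every query $\sigma$ and every position $i$, it follows that

$$z_{\sigma(i)}(\sigma)=\frac KD\,\mathbb P(i\in\mathbf W^*)=\int_{i-1}^i\zeta(y)\,dy.\tag{10}$$

By (10) and Jensen's inequality, the $f$-leakage of the protocol is at most $\frac1K\int_0^Kf(\zeta(y))\,dy=\Lambda_f$. Equation (10) also shows that the protocol is $\kappa$-private if

$$x_0=0\quad\text{and}\quad\max_{s,k}\zeta_{s,k}\le\kappa\min_{s,k}\zeta_{s,k}.\tag{11}$$

The design $\Delta_\kappa(j,m)$ satisfies (11): its fractions sum to $1$, and when it has two blocks, their $\zeta$-values have ratio $\kappa$. Together with Theorem 1, this proves both equality statements of Theorem 2.

**Removing assumption (8).** Take any design with $\nu$ patterns. If $K\le\nu D$, downloading all messages is perfectly private and costs at most $\nu D$. Otherwise, put $\eta:=\nu D/K<1$ and

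$$p'_s:=(1-\eta)p_s+\frac\eta\nu,\qquad x'_{s,k}:=(1-\eta)x_{s,k}+\frac{\eta\,d_{s,k}}{\nu D}.$$

The new design satisfies (8). It has $x_0'=(1-\eta)x_0$ and cost at most $c+\eta$. Moreover,

$$x'_{s,k}\zeta'_{s,k}=(1-\eta)x_{s,k}\,\zeta_{s,k}+\frac{\eta\,d_{s,k}}{\nu D},$$

so $\zeta'_{s,k}$ is a convex combination of $\zeta_{s,k}$ and $1$. Convexity and $f(1)=0$ give $\Lambda_f'\le(1-\eta)\Lambda_f$.

Condition (11) is preserved as well. Indeed, $\sum_{s,k}x_{s,k}\zeta_{s,k}=1$, so when $x_0=0$ the number $1$ lies between the smallest and the largest $\zeta_{s,k}$.

By (9), every design therefore yields a protocol with

$$L\le Kc+3\nu D\tag{12}$$

whose $f$-leakage is at most $\Lambda_f$, and which is $\kappa$-private if (11) holds. Applying this to an optimal $\Delta_\kappa(j,m)$, for which $\nu=1$, proves part (a).

**Three patterns suffice.** Take a design with $\Lambda_f\le\delta$. For each $s$, multiply $p_s$ and all $x_{s,k}$ by a common factor $\lambda_s\ge0$. If $x_0>0$, multiply it by a further factor $\lambda_0\ge0$. This leaves the values $\zeta_{s,k}$ of the surviving patterns unchanged.

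Require that the probabilities still sum to $1$, that the fractions including $x_0$ still sum to $1$, and that the leakage is unchanged. These are three linear equations in the factors. They define a bounded polytope that contains the all-ones vector. The cost is linear in the factors, so it is minimized at a vertex, and a vertex has at most three positive coordinates.

Discarding the patterns with $\lambda_s=0$ gives a design with $\nu\le3$, the same leakage, and no greater cost. Now (12) gives $L\le Kc+9D$. Taking the infimum over designs proves part (b). ∎

## VI. Proof of Theorem 3

**Part (a).** For $j=D$, the expression in (1) equals $D/(D+m)$. Its minimum is $D/T$, attained at $m=M$.

For $j<D$, put $t=j+m$, $t'=T-t$, $u=u_{j,m}$, and $v=v_{j,m}$. Then $j=tu$, $D-j=t'v$, and $D/T=(tu+t'v)/T$. Subtracting $D/T$ from the expression in (1) and multiplying by $\kappa j+D-j$ gives

$$\kappa j\left(u-\frac DT\right)+(D-j)\left(v-\frac DT\right)=\frac{tt'}T\,(v-u)(v-\kappa u).$$

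Since $\kappa\ge1$, this is negative exactly when $1<v/u<\kappa$. Such a pair $(j,m)$ exists exactly when $\kappa>\theta$.

As $\kappa\to\infty$, each of the finitely many expressions in (1) tends to $j/(j+m)$. The least of these limits is $1/(M+1)$.

**Part (b).** For any design, put $w_{s,k}:=p_sd_{s,k}/D=x_{s,k}\zeta_{s,k}$. These weights sum to $1$. We omit the subscripts $s,k$ in sums over blocks.

For $f=f_{\rm MI}$, the terms coming from $-z+1$ cancel, so $\Lambda_f=\sum w\ln\zeta$. Also, $\sum w\,t/d=\frac1D\sum_sp_s\sum_kt_{s,k}\le T/D$. If $\Lambda_f\le\delta$, two applications of the concavity of the logarithm give

$$\ln c=\ln\sum w\,\frac d{t\,\zeta}\ \ge\ -\sum w\ln\frac td-\sum w\ln\zeta\ \ge\ -\ln\frac TD-\delta.$$

The design with the single block $(D,T)$ and fraction $e^{-\delta}$ has leakage $\delta$ and cost $De^{-\delta}/T$, so it attains this bound.

**Part (c).** For $f=f_{\rm TV}$, the leakage of a design is

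$$\Lambda_f=x_0+\sum\max\{x-w,0\}=1-\sum\min\{x,w\}.$$

Suppose that $\Lambda_f\le\delta$. Draw pattern $s$ with probability $p_s$, and keep its $k$th block with probability $\min\{x_{s,k},w_{s,k}\}/w_{s,k}$. Let $\mathbf j$ be the total of $d$ over the kept blocks. Then

$$\mathbb E\,\mathbf j=D\sum\min\{x,w\}\ge D(1-\delta).$$

The total of $t$ over the kept blocks is at most $\mathbf j+M$. The function $\psi$ is convex and increasing, because $y^2/(y+M)$ is convex and increasing for $y\ge0$. By (6) and Jensen's inequality,

$$Dc\ \ge\ D\sum\min\{x,w\}\frac dt\ =\ \mathbb E\sum_{\text{kept}}\frac{d^2}t\ \ge\ \mathbb E\,\frac{\mathbf j^2}{\mathbf j+M}\ =\ \mathbb E\,\psi(\mathbf j)\ \ge\ \psi(D(1-\delta)).$$

For the reverse inequality, take a distribution $(p_j)$ with mean $D(1-\delta)$ that is supported on the floor and the ceiling of this number. Fix $\xi\in(0,1]$. For each $j$ in the support, use the pattern $((j,j+M),(D-j,D-j))$ with probability $p_j$ and with fractions $p_jj/D$ and $\xi p_j(D-j)/D$. Omit any block with $d=0$.

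This design has leakage $(1-\xi)\delta\le\delta$ and cost $\psi(D(1-\delta))/D+\xi\delta$. Letting $\xi\to0$ completes the proof. ∎
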